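# Binary Least Squares Beyond the Square-Root Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binary least squares (BLS) reconstructs a $K$-sparse $0/1$ signal of length $n$ from $m$ linear measurements by repeatedly subtracting from the residual the nearest unused column of the measurement matrix. The coherence and restricted isometry conditions under which it was shown to recover all such signals force $m$ to be at least of order $\min\{n,K^2\}$. We ask whether the algorithm itself needs so many measurements, and show that it can do with polynomially fewer. Suppose that $n$ is at most a fixed power of $K$, and that the peak signal-to-noise ratio is at most $\Lambda K$ for a fixed $\Lambda>4$ (no decoder works at ratio $K$). We prove that the least number of rows of a matrix with which BLS recovers every binary $K$-sparse signal under bounded noise is, up to constant factors,
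$$\min\big\{n,\ \max\{K^{3/2},\sqrt{nK}\},\ K^2\big\}.$$
In particular, if $C_0m\le n\le m^{4/3}$ for a suitable constant $C_0$, the largest attainable sparsity has order $m^{2/3}$ rather than $m^{1/2}$. The upper bound comes from a randomized construction, with large constants, that turns spherical codes into measurement matrices. The lower bound holds for every $n$ and every matrix that meets the signal-to-noise constraint. Some such constraint is necessary, since one measurement suffices at an exponentially large ratio.

*Mathematics subject classification:* 94A12, 65F22, 94B65.

*Key words:* Binary sparse signal, Binary least squares, Uniform recovery, Spherical code.

## 1. Introduction

Consider the linear model
$$y=Ax+w,\qquad \|w\|_2\le\epsilon, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ is known and $x\in\{0,1\}^n$ has at most $K$ nonzero entries. For this model, Wen [14] proposed binary least squares (BLS). Each iteration finds the unused column of $A$ nearest to the residual and subtracts it. No linear system is solved, and no choice is ever revised.

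For a matrix with unit columns, it is proved in [14] that BLS recovers every such $x$ when the noise is small enough and
$$\mu<\frac1{2K-1}\qquad\text{or}\qquad \delta_{K+1}<\frac1{\sqrt{K+1}}. \tag{1.2}$$
Here $\mu$ is the mutual coherence of $A$ and $\delta_{K+1}$ is its restricted isometry constant. The conditions given there for unequal column norms are stronger. Coherence and restricted isometry conditions have also been obtained by Li and Chen [10], and by Wen and Li [15] for the related binary matching pursuit (BMP).

Either inequality in (1.2) forces $m$ to be at least of order $\min\{n,K^2\}$; see Section 2.3. Thus, once $A$ compresses by a large constant factor, these guarantees stop at $K=O(\sqrt m)$. This is known as the square-root bottleneck. The quadratic cost is pointed out in [14, Section 5], which proposes looking for a different greedy algorithm. We ask instead about BLS as it stands:

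*If the measurement matrix may be chosen freely, how many measurements does BLS need in order to recover all binary $K$-sparse signals?*

Earlier work might suggest that the bottleneck is unavoidable. Convex programs recover nonnegative sparse signals from $O(K\log n)$ measurements [8], as does orthogonal matching pursuit (OMP) when it may run additional iterations and select wrong indices [16]. BLS, however, must be right at every step. Rauhut [12] showed that this requirement obstructs uniform recovery by OMP from near-linearly many random Fourier samples. Garg, Kleinberg and Peng [7] proved a quadratic lower bound for linear decoders with arbitrary matrices when $n$ is at least of order $K^3$.

Nevertheless, BLS can pass the bottleneck, because positive and negative correlations play different roles for it. A wrong index is promoted only by positive correlations with the support. Negative correlations do harm only if they suppress *all* the remaining correct indices at once. We show that the second danger can be removed at a constant cost in the number of rows. What remains is a one-sided condition on the inner products, which is much cheaper than small coherence. To our knowledge, no earlier uniform guarantee for BLS goes beyond the bottleneck.

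Our results are as follows.

- For $n$ at most a fixed power of $K$, and peak signal-to-noise ratio at most $\Lambda K$ with $\Lambda>4$ fixed, we determine the number of measurements needed by BLS up to constant factors (Theorem 2.1). For $n=K^2$ it has order $K^{3/2}$, which is smaller by a factor of order $\sqrt K$ than (1.2) permits.
- We show that, for $n/K$ above a constant, *any* $n$ unit vectors whose inner products are at most a small multiple of $1/K$ yield a matrix for BLS, however negative some of the inner products are. It suffices to stack a constant number of randomly permuted copies (Theorem 3.1).
- We prove a converse. If BLS succeeds at ratio $O(K)$, then a constant fraction of the columns satisfy such a one-sided bound, apart from a sparse set of pairs whose contribution can be controlled (Lemma 4.1). The column norms need not be equal, and the columns may have an arbitrary common offset.

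The exponents come from the theory of spherical codes, namely from Sidel'nikov's construction [13] and the bounds of Levenshtein [9] and Balla [1]. We claim no new result about spherical codes. Our contribution is to show that they govern BLS in both directions.

Section 2 states the main theorem and compares it with (1.2). Sections 3 and 4 prove the upper and lower bounds. Section 5 lists some open problems.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $a_1,\dots,a_n$ are the columns of $A$. For vectors $u_i$ and an index set $S$, we put $u_S=\sum_{i\in S}u_i$. Thus $Ax=a_S$ when $x$ is binary with support $S$. The all-ones matrix is $J$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For a symmetric matrix with eigenvalues $\lambda_i$, the Schatten 3-norm is $\|\cdot\|_{S_3}=(\sum_i|\lambda_i|^3)^{1/3}$. Unless a dependence is indicated, $c$ and $C$ are positive absolute constants whose values may change from line to line.

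## 2. The Measurement Complexity of BLS

In this section, we make the question precise, state the answer, and compare it with the existing conditions.

### 2.1. The algorithm and the signal-to-noise ratio

We use BLS with the stopping rule of [14, Theorem 3.1].

> **Algorithm 2.1** (Binary least squares [14]).
>
> **Input:** $y$, $A$ and $\epsilon$. Set $r=y$ and $\Gamma=\emptyset$.
>
> **While** $\|r\|_2>\epsilon$ and $\Gamma\ne[n]$: choose $i\notin\Gamma$ maximizing the score $a_i^\top r-\frac12\|a_i\|_2^2$, add $i$ to $\Gamma$, and replace $r$ by $r-a_i$.
>
> **Output:** $\Gamma$.

Let $1\le K\le n$ and $\epsilon>0$. We call $A$ *$(K,\epsilon)$-admissible* if BLS returns $S$ on input $a_S+w$ whenever $|S|\le K$ and $\|w\|_2\le\epsilon$, however ties are broken. It then performs exactly $|S|$ iterations. The *peak signal-to-noise ratio* is
$$\mathrm{SNR}=\epsilon^{-2}\max_{|S|\le K}\|a_S\|_2^2 .$$

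Every decoder needs $\mathrm{SNR}>K$. Indeed, distinguishing the supports $\{i\}$ and $\emptyset$ requires $\|a_i\|_2>2\epsilon$. If $T$ is a uniformly random subset of a $K$-element set $S$, it follows that
$$\mathbb E\|a_T\|_2^2=\frac14\|a_S\|_2^2+\frac14\sum_{i\in S}\|a_i\|_2^2>K\epsilon^2 .$$
The guarantees of [14] operate at this minimal order. For example, by [14, Corollary 3.1], a matrix with unit columns and $\mu\le1/(4K)$ is $(K,1/4)$-admissible, and it has $\mathrm{SNR}\le20K$.

If the ratio is unrestricted, the question degenerates.

**Example 2.1.** Let $m=1$, $a_i=4^i$ and $\epsilon=1$. If $j$ is the largest support index not yet selected, the residual lies in $[4^j-1,\frac43 4^j+1]$. Every point of this interval exceeds $\epsilon$ and is closer to $a_j$ than to any other column. Hence $A$ is $(K,1)$-admissible for all $K$, with $\mathrm{SNR}\ge16^n$.

We therefore let $m_\Lambda(n,K)$ be the least $m$ such that some $A\in\mathbb R^{m\times n}$ is $(K,\epsilon)$-admissible, for some $\epsilon>0$, with $\mathrm{SNR}\le\Lambda K$.

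### 2.2. Main result

Put
$$\Phi(n,K)=\min\big\{n,\max\{K^{3/2},\sqrt{nK}\},K^2\big\}=
\begin{cases}
n, & K\le n\le K^{3/2},\\
K^{3/2}, & K^{3/2}\le n\le K^2,\\
\sqrt{nK}, & K^2\le n\le K^3,\\
K^2, & K^3\le n.
\end{cases}$$

**Theorem 2.1.** *Let $\Lambda>4$ and $1\le K\le n$.*

*(i) If $n\le K^D$ for an integer $D\ge3$, then $m_\Lambda(n,K)\le C(\Lambda,D)\,\Phi(n,K)$. The matrix can be chosen with unit columns.*

*(ii) For all $n$, we have $m_\Lambda(n,K)\ge c\,\Lambda^{-2}\,\Phi(n,K)$.*

**Corollary 2.1.** *Fix $\Lambda>4$. There is $C_0=C_0(\Lambda)$ such that, for $C_0m\le n\le m^{4/3}$, the largest $K\le n$ with $m_\Lambda(n,K)\le m$ has order $m^{2/3}$. The implied constants depend only on $\Lambda$.*

*Proof.* Take $K=\lfloor c_1m^{2/3}\rfloor$ with $0<c_1\le1$ and $C(\Lambda,3)\sqrt{c_1}\le1$. Then $\Phi(n,K)\le\sqrt{c_1}\,m$. The assumed range gives $m\ge C_0^3$, so $n\le K^3$ if $C_0$ is large. By (i), $m_\Lambda(n,K)\le m$.

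Conversely, if $m_\Lambda(n,K)\le m$, then (ii) gives $\min\{n,K^{3/2}\}\le\Lambda^2m/c$. For $C_0>\Lambda^2/c$, this forces $K^{3/2}\le\Lambda^2m/c$. $\square$

### 2.3. Comparison with existing sufficient conditions

The following standard computation (cf. [5, Chapters 5 and 6]) shows that Theorem 2.1 (i) cannot be derived from (1.2).

**Proposition 2.1.** *Let $4\le K<n$. If $A\in\mathbb R^{m\times n}$ satisfies $\mu\le1/K$ or $\delta_{K+1}\le1/\sqrt K$, then $m\ge\min\{n,K^2\}/13$.*

*Proof.* The Gram matrix $G=A^\top A$ satisfies $m\ge(\operatorname{tr}G)^2/\|G\|_F^2$. In the first case, normalize the columns. In both cases we then have $G_{ii}\in[1/2,3/2]$, and any $K$ off-diagonal entries in one row have sum of squares at most $1/K$. By averaging, all the off-diagonal entries of a row have sum of squares at most $n/K^2$. Therefore $m\ge n/(9+4n/K^2)$, which implies the claim. $\square$

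Hence Theorem 2.1 improves by an unbounded factor on every matrix covered by (1.2), throughout the range $K^{3/2}\ll n\ll K^3$.

## 3. Measurement Matrices for BLS

In this section, we prove Theorem 2.1 (i). We first give a sufficient condition that permits large negative inner products, and then construct matrices that satisfy it.

### 3.1. A one-sided sufficient condition

**Lemma 3.1.** *Let $0<\tau<1/2$. Suppose that $A$ has unit columns and*
$$a_i^\top a_j\le\frac\tau K\quad\text{for } i\ne j, \tag{3.1}$$
$$\|a_S\|_2^2\ge(1-\tau)|S|\quad\text{for } |S|\le K. \tag{3.2}$$
*Then $\|a_S\|_2^2\le(1+\tau)|S|$ for $|S|\le K$, and $A$ is $(K,\epsilon)$-admissible for every $0<\epsilon<1/2-\tau$.*

*Proof.* The first assertion follows by expanding $\|a_S\|_2^2$ and using (3.1).

Suppose that all choices so far were correct, and let $T$ be the set of support indices not yet selected. Then $r=a_T+w$. If $T=\emptyset$, the algorithm stops. Otherwise, since $\sum_{i\in T}a_i^\top a_T=\|a_T\|_2^2$, some $i\in T$ has $a_i^\top a_T\ge1-\tau$. Hence
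$$\|r\|_2\ge a_i^\top r\ge1-\tau-\epsilon>\tfrac12>\epsilon,$$
and the algorithm continues. For every $l\notin T$, (3.1) gives $a_l^\top r\le\tau+\epsilon<1/2$. Since the column norms are equal, the next choice lies in $T$. $\square$

The noise level is nearly optimal when $\tau$ is small, since no decoder tolerates $\epsilon=1/2$ with unit columns.

### 3.2. From spherical codes to measurement matrices

Condition (3.1) alone is not sufficient; for instance, it allows two columns to sum to zero. The next theorem shows that (3.2) can always be arranged in addition. The idea of stacking column-permuted copies of one matrix is borrowed from Gallager's parity-check codes [6].

For $0<\tau<1/2$, define
$$\eta=\frac\tau{24},\qquad\theta=\frac{\eta^2}4,\qquad L=\left\lceil\Big(\frac{4e^2}{\tau\eta\theta^2}\Big)^2\right\rceil. \tag{3.3}$$
In particular, $L\ge16/(\theta\tau)$.

**Theorem 3.1.** *Let $n\ge LK$, and let $u_1,\dots,u_n\in\mathbb R^d$ be unit vectors with $u_i^\top u_j\le1/(LK)$ for $i\ne j$. Let $\pi_1,\dots,\pi_L$ be independent uniformly random permutations of $[n]$, and let $A\in\mathbb R^{Ld\times n}$ have columns*
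$$a_i=\frac1{\sqrt L}\big(u_{\pi_1(i)}^\top,\dots,u_{\pi_L(i)}^\top\big)^\top .$$
*Then $A$ has unit columns and satisfies (3.1). With probability at least $1-K/n$, it also satisfies (3.2).*

*Proof.* Only (3.2) needs proof. If $|T|\le LK$, then $\|u_T\|_2^2\le|T|+|T|^2/(LK)\le2|T|$. Therefore
$$|u_R^\top u_T|\le2\sqrt{|R||T|}\qquad\text{for } |R|,|T|\le LK. \tag{3.4}$$
Fix $1\le s\le K$, and put $b=\lceil\theta s\rceil$.

*Step 1: few vectors point away from a given sum.* For $|T|\le s$, let
$$B(T)=\{j\in[n]:u_j^\top u_T\le-\eta\}.$$
If $R\subseteq B(T)$ and $|R|\le LK$, then (3.4) gives $\eta|R|\le2\sqrt{|R|s}$, that is, $|R|\le s/\theta$. Since $s/\theta<LK$, it follows that
$$|B(T)|\le s/\theta. \tag{3.5}$$

*Step 2: a short sum contains many such vectors.* Call an $s$-element set $U$ *deficient* if $\|u_U\|_2^2<(1-\tau/2)s$. Let $T$ be a uniformly random subset of a deficient set $U$, and put $Z=u_{U\setminus T}^\top u_T$. Then
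$$\mathbb EZ=\tfrac14\big(\|u_U\|_2^2-s\big)<-3\eta s.$$
By (3.4), $Z\ge-s$, so $\mathbb EZ\ge-2\eta s-s\,\mathbb P(Z<-2\eta s)$. Hence $\mathbb P(Z<-2\eta s)\ge\eta$.

Suppose that $Z<-2\eta s$, and let $R=(U\setminus T)\cap B(T)$. The indices of $U\setminus T$ outside $R$ contribute at least $-\eta s$ to $Z$, so $u_R^\top u_T<-\eta s$. By (3.4), $|R|>\theta s$. We have shown that, for every deficient $U$,
$$\mathbb P\big(|(U\setminus T)\cap B(T)|\ge b\big)\ge\eta. \tag{3.6}$$

*Step 3: deficient sets are rare.* Fix $S$ with $|S|=s$. Let $\pi$ be a uniformly random permutation, and let $p$ be the probability that $\pi(S)$ is deficient. Let $S'$ be a uniformly random subset of $S$, independent of $\pi$. Consider the event that at least $b$ indices $j\in S\setminus S'$ satisfy $\pi(j)\in B(\pi(S'))$. By (3.6), its probability is at least $\eta p$.

For an upper bound, condition on $S'$ and on the restriction of $\pi$ to $S'$. This fixes $B(\pi(S'))$. By (3.5) and $n-s\ge n/2$, any $b$ given indices of $S\setminus S'$ are all mapped into this set with probability at most $(2s/(\theta n))^b$. There are at most $\binom sb\le(e/\theta)^b$ choices of these indices. Thus
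$$\eta p\le\Big(\frac{2es}{\theta^2n}\Big)^b .$$
Using $b\ge1$, (3.3) and $s/n\le1/L$, we obtain
$$\frac{2e}\tau\,p\le\Big(\frac{4e^2}{\tau\eta\theta^2}\cdot\frac sn\Big)^b\le\Big(\frac sn\Big)^{b/2}\le\Big(\frac sn\Big)^{\theta s/2}. \tag{3.7}$$

*Step 4: the union bound.* Let $h=\lceil\tau L/2\rceil$. If fewer than $h$ of the sets $\pi_1(S),\dots,\pi_L(S)$ are deficient, then
$$\|a_S\|_2^2=\frac1L\sum_{\ell=1}^L\|u_{\pi_\ell(S)}\|_2^2\ge(1-\tau/2)^2s\ge(1-\tau)s.$$
By independence and (3.7), the probability that $S$ violates (3.2) is therefore at most
$$\binom Lh p^h\le\Big(\frac{2ep}\tau\Big)^h\le\Big(\frac sn\Big)^{\theta\tau Ls/4}\le\Big(\frac sn\Big)^{4s}.$$
Summing over all nonempty $S$ with $|S|\le K$ bounds the failure probability by
$$\sum_{s=1}^K\Big(\frac{en}s\Big)^s\Big(\frac sn\Big)^{4s}\le\sum_{s\ge1}\Big(\frac Kn\Big)^{2s}\le\frac Kn.\qquad\square$$

### 3.3. Proof of the upper bound

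We need explicit vectors to which Theorem 3.1 applies. The following family is a variant of the classical two-weight codes from elliptic quadrics (see [2]), with one coordinate restricted to an additive subgroup in the manner of Denniston [3]. For $t=q$, its parameters have the same orders as those of Sidel'nikov's codes [13]. Appendix A gives a direct verification.

**Lemma 3.2.** *Let $q$ and $t$ be powers of $2$ with $2\le t\le q$, and let $d=q^2(t-1)$. There are $q^3t$ vectors in $\{\pm d^{-1/2}\}^d$ whose pairwise inner products are at most $1/(q(t-1))$.*

For $t=q$, the positive inner products in this family have order $d^{-2/3}$, while the negative ones have magnitude of order $d^{-1/3}$. The mutual coherence sees only the latter.

*Proof of Theorem 2.1 (i).* Since $\Lambda>4$, we can fix $\tau>0$ and $0<\epsilon<1/2-\tau$ with $(1+\tau)/\epsilon^2\le\Lambda$. Let $L$ be as in (3.3). By Lemma 3.1, it suffices to find a matrix with unit columns that satisfies (3.1) and (3.2).

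*Case 1: $n<LK$ or $n\le K^{3/2}$.* Take the identity matrix. Its number of rows is $n\le L\Phi(n,K)$, because $\Phi(n,K)\ge K$ always and $\Phi(n,K)=n$ when $n\le K^{3/2}$.

*Case 2: $n\ge LK$ and $K^{3/2}<n\le K^3$.* Let $\kappa$ be the power of $2$ in $[2LK,4LK)$. Let $q$ be the least power of $2$ with
$$q\ge\max\big\{\sqrt\kappa,\sqrt{n/\kappa}\big\},$$
and put $t=\kappa/q$. We have $\sqrt\kappa\le\kappa/4$ and $\sqrt{n/\kappa}\le K\le\kappa/4$. Hence $q\le\kappa/2$, and so $2\le t\le q$. Moreover,
$$q^3t=q^2\kappa\ge n,\qquad\frac1{q(t-1)}\le\frac2\kappa\le\frac1{LK}.$$
Apply Theorem 3.1 to any $n$ of the vectors in Lemma 3.2. The resulting number of rows is
$$Lq^2(t-1)\le Lq\kappa\le2L\max\{\kappa^{3/2},\sqrt{n\kappa}\}\le16L^{5/2}\,\Phi(n,K).$$

*Case 3: $K^3<n\le K^D$.* We use DeVore's matrices [4]. Choose a prime $p\in[DK/\tau,2DK/\tau]$. As columns, take the normalized indicator vectors of the graphs in $\mathbb F_p^2$ of $n\le p^D$ distinct polynomials of degree less than $D$. Two such graphs share fewer than $D$ points, so the inner products of distinct columns lie in $[0,\tau/K]$. This gives (3.1) and (3.2), with $m=p^2\le(2D/\tau)^2K^2$. $\square$

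### 3.4. Consequences for related algorithms

**Remark 3.1.** The same number of measurements, plus one, suffices for BMP [15], which uses the score $|a_i^\top r|$. Let $A$ be as in Lemma 3.1, and append a row of ones to obtain columns $\tilde a_i$. For a nonempty $T$ with $|T|\le K$, every $l\notin T$ has $0\le\tilde a_l^\top\tilde a_T\le|T|+\tau$, while some $i\in T$ has $\tilde a_i^\top\tilde a_T\ge|T|+1-\tau$. Noise changes each score by at most $\sqrt2\,\epsilon$, and $\|\tilde a_T\|_2\ge1$. Hence BMP, with the same stopping rule, recovers every binary $K$-sparse signal if $2\sqrt2\,\epsilon<1-2\tau$. For fixed $\epsilon$, the extra row raises the SNR to order $K^2$.

**Remark 3.2.** Selecting several indices per iteration is suggested in [14, Section 5]. Let $A$ be as in Lemma 3.1 with $\tau\le1/8$, let $\epsilon\le1/4$, and select at once all unused $i$ with $a_i^\top r>1/2$. By (3.1), no wrong index is selected. Let $T$ and $R$ be the unselected parts of the support before and after one iteration. Then
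$$\tfrac34|R|\ge a_R^\top a_T=\tfrac12\big(\|a_T\|_2^2+\|a_R\|_2^2-\|a_{T\setminus R}\|_2^2\big)\ge|R|-\tau|T|.$$
Thus $|R|\le|T|/2$, and the support is recovered in at most $1+\log_2K$ iterations.

## 4. Necessary Number of Measurements for BLS

In this section, we prove Theorem 2.1 (ii) in a stronger form. A common offset $z$ of the columns, such as the mean of a $0/1$ matrix, is not counted as signal energy. The case $z=0$ is Theorem 2.1 (ii).

**Theorem 4.1.** *Let $1\le K\le n$, and let $A\in\mathbb R^{m\times n}$ be $(K,\epsilon)$-admissible. Suppose that, for some $z\in\mathbb R^m$ and $\Lambda\ge1$,*
$$\big\|a_S-|S|z\big\|_2^2\le\Lambda K\epsilon^2\qquad\text{for } |S|\le K. \tag{4.1}$$
*Then $m\ge c\,\Lambda^{-2}\,\Phi(n,K)$.*

Since $m\ge1$ and $\Phi(n,K)\le K^2$, we may assume that $K\ge16$. Multiplying $A$, $z$ and $\epsilon$ by the same positive number preserves the hypotheses, so we may also assume that $\epsilon^2=1/(32\Lambda)$. Put
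$$v_i=a_i-z,\qquad k=\lfloor K/4\rfloor,\qquad\nu=4/k.$$
Then $k\ge K/8$ and $16/K\le\nu\le\min\{1,32/K\}$. By (4.1),
$$\|v_S\|_2^2\le k/4\qquad\text{for } |S|\le K. \tag{4.2}$$

### 4.1. Structure of admissible matrices

A large score at a wrong index does not by itself defeat BLS, because one correct index with a larger score is enough. The main task is therefore to find supports on which all the correct scores are small.

**Lemma 4.1.** *Under the above assumptions, there is a set $V\subseteq[n]$ with $|V|\ge n/3$ such that the Gram matrix $G=(v_i^\top v_j)_{i,j\in V}$ has the following properties.*

*(a) $1/(32\Lambda)\le G_{ii}\le1$ for every $i\in V$.*

*(b) $\sum_{j:\,G_{ij}>\nu}G_{ij}^{5/4}\le450$ for every $i\in V$.*

*(c) $V$ can be ordered so that each $i$ has fewer than $2k$ later indices $j$ with $G_{ij}>\nu$.*

*Proof. Step 1: removing exceptional columns.* Call $T$ *heavy* if $|T|\le k$ and $\|v_T\|_2^2>|T|$. Take a maximal family of pairwise disjoint heavy sets. We claim that its union has fewer than $k$ elements. Otherwise, some subfamily $T_1,\dots,T_p$ has total size in $[k,2k)$. With independent uniform signs $\sigma_j$, we would have
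$$k<\sum_j\|v_{T_j}\|_2^2=\mathbb E\Big\|\sum_j\sigma_jv_{T_j}\Big\|_2^2\le k,$$
which is impossible. The last inequality holds because each signed sum is a difference of two vectors covered by (4.2).

Next, $\|a_i-a_j\|_2>2\epsilon$ for $i\ne j$, since otherwise BLS would have to decode the midpoint as both $\{i\}$ and $\{j\}$. Hence at most one index has $\|v_i\|_2\le\epsilon$. Remove this index, if it exists, together with the union of the family. The remaining set $W$ has $|W|\ge n-k\ge3n/4$. It satisfies (a), and by maximality of the family,
$$\|v_T\|_2^2\le|T|\qquad\text{for } T\subseteq W,\ |T|\le k. \tag{4.3}$$

*Step 2: supports without a large score.* Let $1\le s\le k$ and $U\subseteq W$ with $|U|=2s$. Choose $S$ to minimize $\|v_S\|_2$ among the $s$-element subsets of $U$. For $i\in S$ and $j\in U\setminus S$, we have $\|v_S-v_i+v_j\|_2^2\ge\|v_S\|_2^2$, and therefore
$$v_i^\top v_S\le v_j^\top v_S+\tfrac12\|v_i-v_j\|_2^2\le v_j^\top v_S+2.$$
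The average of $v_j^\top v_S$ over $j\in U\setminus S$ is $v_{U\setminus S}^\top v_S/s$, which is at most $1$ by (4.3). Thus
$$v_i^\top v_S\le3\qquad\text{for every } i\in S. \tag{4.4}$$

*Step 3: using the success of BLS.* Order $W$ so that $z^\top v_i$ is nonincreasing. We claim that, for all $l\in W$ and $1\le s\le k$,
$$\text{fewer than }2s\text{ indices }j\text{ after }l\text{ satisfy }v_l^\top v_j\ge4/s. \tag{4.5}$$
Suppose not. Let $U$ consist of $2s$ such indices, and choose $S\subseteq U$ as in Step 2. On input $y=a_S$, the score of any index $i$ in the first iteration is
$$a_i^\top a_S-\tfrac12\|a_i\|_2^2=v_i^\top v_S-\tfrac12\|v_i\|_2^2+(s-1)z^\top v_i+\big(z^\top a_S-\tfrac12\|z\|_2^2\big).$$
The last bracket does not depend on $i$, so we omit it. The score of $l$ is then at least $\frac72+(s-1)z^\top v_l$. By (4.4) and the ordering, each $i\in S$ has score at most $3+(s-1)z^\top v_l$. BLS therefore either stops at once or first selects an index outside $S$. Both contradict admissibility, which proves (4.5).

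*Step 4: summation.* Taking $s=k$ in (4.5) gives (c) for $W$. Fix $l\in W$, and let $g_1\ge g_2\ge\cdots$ be those inner products of $v_l$ with later vectors that exceed $\nu$. There are fewer than $2k$ of them, and $g_1\le1$. For $j\ge2$, (4.5) with $s=\lfloor j/2\rfloor\ge j/3$ gives $g_j\le12/j$. Hence
$$\sum_jg_j^{5/4}\le12^{5/4}\sum_{j\ge1}j^{-5/4}\le112.$$
Counting both orders of each pair and the diagonal, we find that the sums in (b), formed over $W$, have average at most $225$. Let $V$ consist of the indices whose sum is at most $450$. Then $|V|\ge|W|/2\ge n/3$, and restricting to $V$ gives (a), (b) and (c). $\square$

### 4.2. Rank bounds

If no off-diagonal entry of $G$ exceeded $\nu$, the bounds of Balla [1] and Levenshtein [9] would finish the proof. Deleting indices until this holds may shrink $V$ by a factor of order $K$, which would lose the result. We therefore prove versions of the two bounds that tolerate the exceptional entries. The first uses the trace of a cube, a familiar device in spectral graph theory (cf. [11]). The second uses the same moments as Levenshtein's cubic bound.

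**Lemma 4.2.** *Let $0<\gamma,\nu\le1$. Let $G$ be an $N\times N$ positive semidefinite matrix of rank at most $m$ such that, for every $i$,*
$$\gamma\le G_{ii}\le1,\qquad\sum_{j:\,G_{ij}>\nu}G_{ij}^{5/4}\le450.$$
*Then*
$$m\ge c\,\gamma^{3/2}\min\{N,\nu^{-3/2}\}. \tag{4.6}$$
*If $N\ge\nu^{-2}$, then also*
$$m\ge c\,\gamma^2\min\big\{\sqrt{N/\nu},\,\nu^{-2}\big\}. \tag{4.7}$$

*Proof.* All entries of $G$ lie in $[-1,1]$. Let $E$ be obtained from $G$ by keeping the entries larger than $\nu$ and setting the others to zero. Write $E=\sum_{h\ge0}E_h$, where $E_h$ keeps the entries of $E$ in $(2^{-h-1},2^{-h}]$. Each $E_h$ is symmetric and has at most $C2^{5h/4}$ nonzero entries per row. Bounding its spectral norm by its largest row sum, we get
$$\|E_h\|_2\le C2^{h/4},\qquad\|E_h\|_F^2\le CN2^{-3h/4}.$$
Thus $\|E_h\|_{S_3}^3\le\|E_h\|_2\|E_h\|_F^2\le CN2^{-h/2}$. By the triangle inequality, $\|E\|_{S_3}\le CN^{1/3}$.

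Put $Y=\nu J+E$ and $X=Y-G$. The entries of $X$ are nonnegative, so $\operatorname{tr}X^3\ge0$. Consequently, the negative eigenvalues of $X$ contribute no more to $\|X\|_{S_3}^3$ than the positive ones do. Since $G$ is positive semidefinite, Weyl's inequality gives $\lambda_i(X)\le\lambda_i(Y)$ for the ordered eigenvalues. Therefore
$$\|X\|_{S_3}^3\le2\sum_{\lambda_i(X)>0}\lambda_i(X)^3\le2\|Y\|_{S_3}^3.$$
It follows that
$$\|G\|_{S_3}\le\|X\|_{S_3}+\|Y\|_{S_3}\le3\|Y\|_{S_3}\le3\nu N+CN^{1/3}.$$
By Hölder's inequality, $\gamma N\le\operatorname{tr}G\le m^{2/3}\|G\|_{S_3}$. Hence $\gamma\le Cm^{2/3}(\nu+N^{-2/3})$, which proves (4.6).

Now assume that $N\ge\nu^{-2}$. Let $g$ be a uniformly random entry of $G$, with positive and negative parts $g_+$ and $g_-$. The matrix $G$ is positive semidefinite, and by the Schur product theorem so is its entrywise cube. Thus $\mathbb Eg_-\le\mathbb Eg_+$ and $\mathbb Eg_-^3\le\mathbb Eg_+^3$. The hypothesis on the rows gives
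$$\mathbb Eg_+\le\nu+\frac{450\,\nu^{-1/4}}N\le451\nu,\qquad\mathbb Eg_+^3\le\nu^3+\frac{450}N.$$
We use $\|G\|_F^2\ge(\operatorname{tr}G)^2/m$, and apply the Cauchy–Schwarz inequality to $g_+$ and $g_-$ separately. This yields
$$\frac{\gamma^2}m\le\mathbb Eg^2\le2\sqrt{\mathbb Eg_+\cdot\mathbb Eg_+^3}\le C\sqrt{\nu^4+\nu/N},$$
which proves (4.7). $\square$

*Proof of Theorem 4.1.* Apply Lemma 4.2 to the Gram matrix in Lemma 4.1. We have $\gamma=1/(32\Lambda)$, $N\ge n/3$ and $K/32\le\nu^{-1}\le K/16$.

If $n\le K^2$, then $\Phi(n,K)=\min\{n,K^{3/2}\}$, and (4.6) gives the claim. If $n>K^2$, then $N\ge\nu^{-2}$ and $\Phi(n,K)=\min\{\sqrt{nK},K^2\}$, so (4.7) gives the claim. $\square$

### 4.3. Comparison with spherical codes

The two reductions do not require $n$ to be polynomial in $K$. Let $d(n,\alpha)$ be the least dimension that contains $n$ unit vectors with pairwise inner products at most $\alpha$.

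**Corollary 4.1.** *For every $\Lambda>4$ there is $L=L(\Lambda)$ such that, whenever $K\ge16$ and $n\ge LK$,*
$$d\Big(\Big\lceil\frac n{2K}\Big\rceil,\frac{1024\Lambda}K\Big)\le m_\Lambda(n,K)\le L\,d\Big(n,\frac1{LK}\Big).$$

*Proof.* The upper bound follows from Theorem 3.1 and Lemma 3.1, with $\tau$ chosen as in Section 3.3.

For the lower bound, use the order in Lemma 4.1 (c). Repeatedly keep the first remaining index $i$ and delete the later indices $j$ with $G_{ij}>\nu$. At least $|V|/(2k)\ge n/(2K)$ indices are kept. By (a), the normalized vectors have pairwise inner products at most $32\Lambda\nu\le1024\Lambda/K$. $\square$

## 5. Conclusion and Future Research Problems

We have determined, up to constant factors, how many measurements BLS needs for uniform recovery when $n$ is polynomial in $K$ and the peak signal-to-noise ratio is at most $\Lambda K$ for a fixed $\Lambda>4$. The answer is governed by the largest signed inner product between columns, rather than by the mutual coherence. For $C_0m\le n\le m^{4/3}$, this raises the attainable sparsity from order $m^{1/2}$ to order $m^{2/3}$ without changing the algorithm, and no matrix does better at this ratio. For $n\ge K^3$, quadratically many measurements are necessary at this ratio.

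The following problems remain open.

- Theorem 4.1 loses a factor $\Lambda^2$, while Example 2.1 uses an exponentially large ratio. We do not know whether $\Phi(n,K)$ remains a lower bound, up to logarithmic factors, when the ratio may be an arbitrary fixed power of $n$.
- The permutations in Theorem 3.1 are random, and the constant (3.3) is far too large for practical use. An explicit construction with moderate constants would be valuable.
- When $n$ is superpolynomial in $K$, Corollary 4.1 relates $m_\Lambda(n,K)$ to spherical codes but does not determine its order.

## Appendix A. Proof of Lemma 3.2

For $x\in\mathbb F_{q^2}$, write $\bar x=x^q$. Fix a nontrivial additive character $\chi$ of $\mathbb F_q$ and an additive subgroup $H\subseteq\mathbb F_q$ of order $t$. Let $\widehat H$ be the character group of $H$. Since the characteristic is $2$, all these characters take values in $\{\pm1\}$.

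Index the $d=q^2(t-1)$ coordinates by pairs $(x,\lambda)\in\mathbb F_{q^2}\times(H\setminus\{0\})$. For each of the $q^3t$ triples $(\xi,\omega,\psi)\in\mathbb F_{q^2}\times\mathbb F_q\times\widehat H$, define
$$f_{\xi,\omega,\psi}(x,\lambda)=\psi(\lambda)\,\chi\big(\xi\bar x+\bar\xi x+\omega x\bar x/\lambda\big).$$
The entrywise product of $f_{\xi,\omega,\psi}$ and $f_{\xi',\omega',\psi'}$ is $f_{\xi+\xi',\omega+\omega',\psi\psi'}$. It therefore suffices to show that the sum $\Sigma$ of the entries of $f_{\xi,\omega,\psi}$ is at most $q$ whenever $(\xi,\omega,\psi)\ne(0,0,1)$.

Suppose first that $\omega=0$. If $\xi\ne0$, then $x\mapsto\xi\bar x+\bar\xi x$ is an $\mathbb F_q$-linear map onto $\mathbb F_q$, so $\Sigma=0$. If $\xi=0$, then $\psi\ne1$ and $\Sigma=-q^2$.

Now let $\omega\ne0$. The norm $x\mapsto x\bar x$ takes each nonzero value in $\mathbb F_q$ exactly $q+1$ times. Hence, for nonzero $\beta\in\mathbb F_q$,
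$$\sum_x\chi(\beta x\bar x)=1-(q+1)=-q.$$
In characteristic $2$, we also have
$$\beta x\bar x+\xi\bar x+\bar\xi x=\beta(x+\xi/\beta)\overline{(x+\xi/\beta)}+\xi\bar\xi/\beta.$$
Taking $\beta=\omega/\lambda$ and summing over $x$ gives
$$\Sigma=-q\sum_{\lambda\in H\setminus\{0\}}\psi(\lambda)\,\chi(\lambda\xi\bar\xi/\omega).$$
The summand is a character of $H$, so the sum equals $t-1$ or $-1$. Thus $\Sigma\in\{-q(t-1),q\}$.

In every case $\Sigma\le q$. The unit vectors $d^{-1/2}f_{\xi,\omega,\psi}$ therefore have pairwise inner products at most $q/d=1/(q(t-1))$. $\square$
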